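# A SHORT PROOF OF CONSISTENCY IN GENERALIZED ISOTONIC REGRESSION

Claude

*Autonomous unpublished manuscript*

Robertson and Wright (1975) proved that the max-min estimator of a continuous isotonic function of several variables is consistent, with exponentially small error probabilities, at each observation point. They assumed that the estimator is built from a monotone location statistic with exponential error bounds, that every nondegenerate rectangle receives a positive fraction of the observation points, and that these points are evenly spread over suitable grids. We give a short proof of this theorem. The grid condition splits the first $n$ points into $o(n)$ chains, and a union bound then factors into one geometric series per chain. The resulting inequality holds for any partial order, and the case of one chain gives their exponential rate for linear orders.

*Key words and phrases.* Isotonic regression, chain decomposition, consistency, exponential bounds.

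## 1. Introduction

Let $T$ be a set with a partial order $\ll$, and let $m$ be an unknown real function on $T$ which is isotonic: $s\ll t$ implies $m(s)\le m(t)$. Random variables $X_1,X_2,\dots$ are observed at fixed points $t_1,t_2,\dots$ of $T$, and $m(t_k)$ is a location parameter for $X_k$. Robertson and Wright (1975) estimated $m$ by a max-min formula based on a general location statistic, extending work of Brunk (1970), Hanson, Pledger and Wright (1973) and Robertson and Wright (1973) on means and medians. Their main result, Theorem 2.7 of that paper, gives exponential error bounds when $T$ is a Euclidean space or an open cube. Its difficulty is that the formula ranges over a very large family of sets.

In Section 2 we prove this theorem under its original hypotheses (Theorem 2.4), by reducing it to a calculation on chains. The proof uses no outside results, and it is followed by a comparison with earlier arguments. Section 3 contains three examples concerning the number of chains.

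## 2. Consistency

For each $n$, let $M_n$ be a real function of $n$ pairs $(t_1,x_1),\dots,(t_n,x_n)$ in $T\times\mathbb R$. Throughout, we assume the following.

(a) $M_n$ is Borel measurable in $(x_1,\dots,x_n)$.

(b) Permuting the pairs does not change $M_n$.

(c) Adding a constant to every $x_k$ adds that constant to $M_n$.

(d) $M_n$ is nondecreasing in each $x_k$.

For a finite nonempty set $A$ of indices, write $M(A)$ for the value of $M_{|A|}$ at the pairs $(t_k,X_k)$, $k\in A$. Write $Z(A)$ for its value at the centered pairs $(t_k,X_k-m(t_k))$, $k\in A$. A set $L\subset T$ is an *upper layer* if $s\in L$ and $s\ll t$ imply $t\in L$. For $j\le n$ the estimator is

$$
\hat m_n(t_j)=\max_{L\ni t_j}\ \min_{L'\not\ni t_j} M(\{k\le n: t_k\in L-L'\}), \tag{2.1}
$$

where $L$ and $L'$ range over upper layers.

The probabilistic hypothesis is that for each $\varepsilon>0$ there are $C>0$ and $0<\rho<1$ such that

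$$
P[\,|Z(A)|\ge\varepsilon\,]\le C\rho^{|A|}\qquad\text{for every finite nonempty } A. \tag{2.2}
$$

This is condition (2.6) of Robertson and Wright (1975), since the finite nonempty sets are exactly the sets $\{f(1),\dots,f(n)\}$ with $f$ a permutation of the positive integers. They also assume that the $X_k$ are independent, which we shall not need.

Put $N_n(S)=\operatorname{card}\{k\le n:t_k\in S\}$ and $[u,v]=\{t:u\ll t\ll v\}$. Call a set of indices a *chain* if the corresponding points, which need not be distinct, are pairwise comparable. Let $w_n$ be the least number of chains into which $\{1,\dots,n\}$ can be partitioned.

**Theorem 2.1.** *Let $T$ be any partially ordered set. Suppose (2.2) holds with given $\varepsilon$, $C$ and $\rho$, and put $\theta=\sqrt\rho$. If $j\le n$, $u\ll t_j\ll v$ and $\ell=\min(N_n([u,t_j]),N_n([t_j,v]))$, then*

$$
P[\hat m_n(t_j)\ge m(v)+\varepsilon\ \text{ or }\ \hat m_n(t_j)\le m(u)-\varepsilon]\ \le\ 2C\,\theta^{\ell}(1-\theta)^{-w_n}.
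$$

**Proof.** Let $\mathscr A$ be the collection of index sets

$$
A=\{k\le n: t_k\in L,\ t_k\ll v\},
$$

where $L$ is an upper layer containing $t_j$. For $k\in A$ we have $m(t_k)\le m(v)$, so (c) and (d) give $M(A)\le m(v)+Z(A)$. The set $L'=T-\{t:t\ll v\}$ is an upper layer not containing $t_j$. Using it in (2.1), we obtain

$$
\hat m_n(t_j)\le m(v)+\max_{A\in\mathscr A}Z(A). \tag{2.3}
$$

Each $A\in\mathscr A$ contains every $k\le n$ with $t_k\in[t_j,v]$. Hence $|A|\ge\ell$ and $\rho^{|A|}\le\theta^{\ell}\theta^{|A|}$.

Partition $\{1,\dots,n\}$ into $w=w_n$ chains. In each chain keep the indices with $t_k\ll v$, and list them from the highest point down. Since $L$ is an upper layer, $A$ consists of an initial segment of each list. It is therefore determined by the lengths $r_1,\dots,r_w$ of these segments, and

$$
P[\hat m_n(t_j)\ge m(v)+\varepsilon]\le\sum_{A\in\mathscr A}C\rho^{|A|}
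\le C\theta^{\ell}\sum_{r_1,\dots,r_w\ge0}\theta^{r_1+\dots+r_w}
=C\theta^{\ell}(1-\theta)^{-w}. \tag{2.4}
$$

For the other tail, take $L=\{t:u\ll t\}$ in (2.1). This gives $\hat m_n(t_j)\ge m(u)+\min Z(A)$, where $A$ now ranges over the sets $\{k\le n:u\ll t_k,\ t_k\notin L'\}$ with $t_j\notin L'$. Each contains every $k\le n$ with $t_k\in[u,t_j]$. Each also consists of initial segments of the chains, once these are restricted to $u\ll t_k$ and listed from the lowest point up. The same sum therefore bounds $P[\hat m_n(t_j)\le m(u)-\varepsilon]$. ∎

**Theorem 2.2.** *Let $T$ be any partially ordered set, let (2.2) hold for each $\varepsilon>0$, and let $w_n=o(n)$. Fix $j$. Suppose that for each $\varepsilon>0$ there are $u\ll t_j\ll v$ such that $m(u)$ and $m(v)$ are within $\varepsilon$ of $m(t_j)$, and*

$$
\liminf_n N_n([u,t_j])/n>0,\qquad \liminf_n N_n([t_j,v])/n>0 .
$$

*Then for each $\varepsilon>0$ there are $C_1>0$ and $0<\rho_1<1$ such that*

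$$
P[\,|\hat m_n(t_j)-m(t_j)|\ge\varepsilon\,]\le C_1\rho_1^{\,n}\qquad\text{for all } n\ge j. \tag{2.5}
$$

**Proof.** Apply Theorem 2.1 with the $u$, $v$, $C$ and $\rho$ that correspond to $\varepsilon/2$. There is a $d>0$ such that $\ell\ge dn$ for large $n$. Since $w_n=o(n)$, also $(1-\theta)^{-w_n}\le\theta^{-dn/2}$ for large $n$. The probability in (2.5) is then at most $2C\theta^{dn/2}$, and enlarging the constant covers the finitely many remaining $n$. ∎

For a linear order $w_n=1$, and this is Theorem 2.2 of Robertson and Wright (1975). Their Theorem 2.1, on convergence in probability for linear orders, can be read from (2.3). It assumes only that the two counts tend to infinity, and it replaces (2.2) by the condition that, for each $\varepsilon>0$,

$$
\delta(N)=\sup_f P\Big[\sup_{k\ge N}|Z(\{f(1),\dots,f(k)\})|\ge\varepsilon\Big]\to0\qquad\text{as }N\to\infty,
$$

where $f$ ranges over permutations. With one chain, the members of $\mathscr A$ are initial segments of a single list and have length at least $\ell$. Each tail thus has probability at most $\delta(\ell)$, which tends to zero.

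Now let $T$ be $\mathbb R^\beta$ or $(0,1)^\beta$, with the coordinatewise order. Points $x_1<\dots<x_\nu$ cut $\mathbb R$, or $(0,1)$, into consecutive intervals $I_0,\dots,I_\nu$, each cut point going with the interval on its right. The products $I_{i_1}\times\dots\times I_{i_\beta}$ are the *cells* of a *$\nu$-grid*.

**Lemma 2.3.** *If every cell $Q$ of a $\nu$-grid has $N_n(Q)\le K$, then $w_n\le(2\nu+1)^{\beta-1}K$.*

**Proof.** Within each cell, number the indices $k\le n$ whose points lie there as $1,2,\dots$. Give the $r$th index in the cell $I_{i_1}\times\dots\times I_{i_\beta}$ the label

$$
(i_2-i_1,\ \dots,\ i_\beta-i_1;\ r).
$$

There are at most $(2\nu+1)^{\beta-1}K$ labels. Two distinct indices with the same label belong to different cells, whose vectors $(i_1,\dots,i_\beta)$ differ by a nonzero multiple of $(1,\dots,1)$. One of the two points therefore exceeds the other in every coordinate. So the indices with a given label form a chain. ∎

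**Theorem 2.4** (Robertson and Wright). *Let $T$ be $\mathbb R^\beta$ or $(0,1)^\beta$, let $m$ be continuous, and let (2.2) hold for each $\varepsilon>0$. Suppose that*

$$
\liminf_n N_n(J)/n>0\qquad\text{for every nondegenerate rectangle } J\subset T, \tag{2.6}
$$

*and that for every positive integer $\nu$ there is a $\nu$-grid whose cells $Q$ satisfy*

$$
\limsup_n\ \max_Q N_n(Q)/n\le(\nu+1)^{-\beta}. \tag{2.7}
$$

*Then for each $j$ and $\varepsilon>0$ there are $C_1>0$ and $0<\rho_1<1$ for which (2.5) holds.*

**Proof.** By Lemma 2.3 and (2.7),

$$
\limsup_n w_n/n\le(2\nu+1)^{\beta-1}(\nu+1)^{-\beta}\le 2^{\beta-1}/(\nu+1)
$$

for every $\nu$, so $w_n=o(n)$. Put $u=t_j-(h,\dots,h)$ and $v=t_j+(h,\dots,h)$. For small $h>0$, continuity and (2.6) show that these points meet the requirements of Theorem 2.2. ∎

The original grid hypothesis, (2.10) of Robertson and Wright (1975), is that $N_n(Q)/n\le(\nu+1)^{-\beta}+c_n$ for $n\ge n(\nu)$, where $c_n\to0$. It implies (2.7), so Theorem 2.4 contains their Theorem 2.7 in full. Our proofs apply without change when the maximum and minimum in (2.1) are interchanged.

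We now compare the argument with earlier ones. The inequality (2.3) is the starting point of Robertson and Wright (1975), and for a single chain they too sum a geometric series. In several dimensions they proceed differently. They enclose each upper layer between two unions of cells and estimate the number of cells in between (their Lemma 2.6). They then sum over the inner unions and over all subsets of the observations in the boundary cells, and finally balance the grid against $\rho$. Here those steps are replaced by the labeling in Lemma 2.3 and the product of series in (2.4). No upper layer is approximated, and the number of upper layers is never estimated.

The underlying principle, that upper layers select few subsets of a well spread sample, is known. Steele (1978) and Wright (1981) study it in connection with uniform laws of large numbers, and Gamarnik (1998) and Gamarnik and Gaudio (2019) use it to prove consistency in $L_2$. Grouping cells along diagonals is a standard device for monotone functions; see, for example, the Riemann approximation lemma of Han, Wang, Chatterjee and Samworth (2019). Chain decompositions are standard as well. By the theorem of Dilworth (1950), which we have not used, $w_n$ is the largest number of pairwise incomparable points among $t_1,\dots,t_n$.

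The closest later result that we know is Theorem 2.3 of Henzi, Ziegel and Gneiting (2021). It gives uniform consistency in probability for isotonic estimates of distribution functions under a random design, assuming among other things that $w_n\le n^\gamma$ for some $\gamma<1$ with probability tending to one. The hypotheses of Theorem 2.4 do not imply such a bound (Example 3.2).

The global statements follow by the usual covering argument, as in Hanson, Pledger and Wright (1973).

**Corollary 2.5.** *Assume the hypotheses of Theorem 2.4, and extend $\hat m_n$ to $T$ in any isotonic way. For each compact $S\subset T$ and $\varepsilon>0$, there are $C_1>0$ and $0<\rho_1<1$ such that $\sup_S|\hat m_n-m|\le\varepsilon$ outside an event of probability at most $C_1\rho_1^{\,n}$. With probability one, $\hat m_n\to m$ uniformly on every compact subset of $T$.*

**Proof.** By (2.6) the observation points are dense. Hence each point of $S$ is interior to a rectangle $[t_i,t_j]$ with $m(t_j)-m(t_i)<\varepsilon/2$, and finitely many such rectangles cover $S$. For $n\ge\max(i,j)$, isotonicity bounds $|\hat m_n-m|$ on $[t_i,t_j]$ by $\varepsilon/2$ plus the larger of its values at $t_i$ and $t_j$. The first assertion follows from (2.5) at these finitely many corners. By (2.5) and the Borel–Cantelli lemma, with probability one $\hat m_n(t_j)\to m(t_j)$ for every $j$. The same bound then gives the second assertion. ∎

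## 3. Examples

Robertson and Wright (1975, Section 3) give conditions for (2.2) in the cases of weighted means, weighted medians, midranges and trimmed means. Our examples concern the other main hypothesis of Theorem 2.2, that $w_n=o(n)$.

**Example 3.1.** Let the $t_k$ be drawn independently from a density $g$ on $(0,1)^\beta$ which gives positive mass to every nondegenerate rectangle. The strong law, applied to rectangles with rational corners, shows that (2.6) holds almost surely.

Cut the cube into $q^\beta$ equal cells and fix a positive integer $H$. Apply Lemma 2.3 to the first $\lfloor Hnq^{-\beta}\rfloor$ points in each cell, and make every remaining point a chain by itself. By the strong law, almost surely

$$
\limsup_n\frac{w_n}{n}\le\frac{2^{\beta-1}H}{q}+\sum_Q\Big(\int_Q(g-H)\Big)^+\le\frac{2^{\beta-1}H}{q}+\int(g-H)^+ .
$$

Letting $q\to\infty$ and then $H\to\infty$ gives $w_n=o(n)$. Thus almost every such sequence, regarded as a fixed design, yields (2.5) whenever $m$ is continuous and (2.2) holds for each $\varepsilon>0$. Robertson and Wright (1975) verified their design conditions when the coordinates are independent and identically distributed.

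**Example 3.2.** Take a sequence in $(0,1)^2$ whose discrepancy $D_n$ over rectangles tends to zero. Let $B$ be a set of indices with $b_n=|B\cap\{1,\dots,n\}|\sim n/\log\log n$. Replace the terms with indices in $B$ by distinct points of the line $x+y=1$.

The relative frequency of each rectangle now differs from its area by at most $c_n=D_n+b_n/n$, which tends to zero. So (2.6) and the original grid hypothesis hold, with equally spaced cuts. The new points are pairwise incomparable, whence $w_n\ge b_n$. Theorem 2.4 therefore covers designs for which $w_n$ eventually exceeds $n^\gamma$ for every $\gamma<1$.

**Example 3.3.** The condition $w_n=o(n)$ in Theorem 2.2 cannot be relaxed to $\limsup w_n/n\le p$ for any $0<p<1$. Let $T=\{s,s_1,s_2,\dots\}$, where the $s_k$ are pairwise incomparable and all lie below $s$. Put $t_k=s_k$ for $k$ in a set of density $p$ not containing $1$, and $t_k=s$ otherwise. Then $w_n/n\to p$.

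Let $m\equiv0$, let the $X_k$ be independent and equal to $\pm1$ with equal probabilities, and let $M_n$ be the arithmetic mean. The inequality of Hoeffding (1963) gives $P[|Z(A)|\ge\varepsilon]\le2e^{-|A|\varepsilon^2/2}$. So all the other hypotheses of Theorem 2.2 hold with $j=1$ and $u=v=s$.

The only upper layer not containing $s$ is empty. In (2.1), let $L$ consist of $s$ and those observed $s_k$ for which $X_k=1$. The strong law gives, almost surely,

$$
\liminf_n\hat m_n(s)\ge\frac{p/2}{1-p+p/2}=\frac{p}{2-p}>0=m(s).
$$
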